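# On the Invertibility of Dense Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the adjacency matrix of a random geometric graph is invertible. The graph has $n$ independent uniform vertices on the unit sphere of $\mathbb R^d$ and a fixed edge density. Comparison with Erdős–Rényi graphs gives invertibility when $d\gg n^3$. We prove that the matrix is invertible with probability tending to one, uniformly over all $d\ge3$. More generally, no prescribed real number is likely to be an eigenvalue, with exactly one exception: the number $-1$ when $d=3$. We also show that all but $o(n)$ eigenvalues are simple. The proof starts from a cap-splitting argument that Ju, Lin and Shroff used for two-layer ReLU networks.

## 1. Introduction

A long line of work asks when a discrete random matrix is invertible. Komlós [13] treated matrices with independent Bernoulli entries. Costello, Tao and Vu [7] proved Weiss's conjecture that the same holds for symmetric matrices, and an exponential bound is now known [5]. Invertibility has also been established for sparse Erdős–Rényi graphs [8] and for random regular graphs [11, 14]. In all of these models the edges are independent or weakly dependent.

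Random geometric graphs [17] are very different. Their vertices are random points, and the edges are determined by the positions. On the sphere of $\mathbb R^d$, at fixed edge density, Bubeck, Ding, Eldan and Rácz [4] showed that the graph approaches the Erdős–Rényi graph in total variation when $d\gg n^3$, so invertibility transfers. They also showed that the two models are distinguishable when $d\ll n^3$. Rigorous work on spectra of geometric models, such as [1, 6], describes limiting distributions and extreme eigenvalues, which do not detect a single zero eigenvalue. Physics studies find exact degeneracies caused by small symmetric motifs [16], together with random-matrix statistics [9]. As far as we know, invertibility has remained open throughout the range $3\le d=O(n^3)$.

In this paper we settle that question. Our main result (Theorem 1) shows that the adjacency matrix is invertible with high probability for every $d\ge3$, whether $d$ is fixed or grows with $n$.

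Two features of the result stand out. First, it needs little randomness: for fixed $d$, Warren's theorem [19] shows that only $e^{O(n\log n)}$ graphs can occur. Second, geometry forces exactly one eigenvalue. On the two-dimensional sphere, two vertices have the same closed neighborhood with probability bounded away from zero, and this creates the eigenvalue $-1$. No other value, in any dimension $d\ge3$, is an eigenvalue with non-vanishing probability.

Our starting point is the work of Ju, Lin and Shroff [12] on overfitted neural tangent kernel models. To show that their feature matrix has full rank, they find a small cap that is split by the boundary belonging to one sample and by no other boundary. Neurons in the two halves then isolate that sample's coefficient, whatever the other coefficients are. They also view averaging over random neurons as a filter on spherical harmonics. We use both ideas, regarding each vertex as a sample and as a ReLU gate at once.

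The closest later argument that we know is by Becchetti, Russo and Skorupinski [3], who use isolated boundary crossings to obtain dimension-free rank bounds. In [3, 12] the neurons are independent of the samples and outnumber them. An adjacency matrix is square and symmetric, so we need two further tools: a Littlewood–Offord inequality for random caps, and a way to avoid its quadratic analogue.

## 2. Problem Setup

Fix an edge density $\rho\in(0,1)$ and let $d\ge3$. Let $\mu$ be the uniform probability measure on the unit sphere $\mathcal S^{d-1}$. Choose $\tau$ so that $\mu\{v:x\cdot v>\tau\}=\rho$, and define the gate $c_x(v)=\mathbf 1\{x\cdot v>\tau\}$. For $\rho=1/2$, this is the activation pattern of a ReLU without bias.

Let $x_1,x_2,\dots$ be independent with law $\mu$. The $n\times n$ adjacency matrix $A_n$ has zero diagonal and entries $c_{x_i}(x_j)$ for $i\ne j$. For $a\in\mathbb R^n$, put
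$$F_a(v)=\sum_i a_i\,c_{x_i}(v).$$
Since $c_x(x)=1$, we have
$$\big((A_n-\lambda I)a\big)_j=F_a(x_j)-(\lambda+1)a_j. \tag{1}$$

Constants $c,C>0$ depend only on $\rho$. Chebyshev's inequality gives $|\tau|\le C/\sqrt d$. Because $|\tau|<1$ for each $d$, it follows that $1-\tau^2\ge c$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in $d$ and $\lambda$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

## 3. Admissible Values and Invertibility

**Definition 1.** A real number $\lambda$ is *admissible* in dimension $d\ge3$ if $(d,\lambda)\ne(3,-1)$.

**Theorem 1.** *For every $\rho\in(0,1)$,*
$$\lim_{n\to\infty}\ \sup_{d\ge3}\ \sup_{\lambda\text{ admissible}}\ \Pr\{\det(A_n-\lambda I)=0\}=0.$$
*In particular, $A_n$ is invertible w.h.p., uniformly over $d\ge3$.*

Two aspects of the statement deserve comment.

**(i) The dimension.** No relation between $d$ and $n$ is assumed. The theorem covers the ordinary sphere, the Erdős–Rényi regime, and everything between them.

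**(ii) The diagonal.** The number $\lambda$ may depend on $n$ and $d$. Taking $\lambda=-1$ shows that the kernel matrix $(c_{x_i}(x_j))_{i,j\le n}$ is invertible w.h.p. for $d\ge4$. Thus arbitrary labels can be interpolated by one cap centered at each sample.

The excluded case is a true exception. The obstruction is the pair of twin vertices studied in [15, 16].

**Proposition 2.** *If $d=3$, then $\liminf_n\Pr\{\det(A_n+I)=0\}>0$.*

## 4. How Degenerate Can the Spectrum Be?

Theorem 1 concerns a value chosen before the graph is drawn. Our method also controls all eigenvalues at once.

**Theorem 3.** *Fix $\varepsilon>0$. Uniformly over $d\ge3$, the following hold w.h.p.*

1. *Every eigenvector of $A_n$ with an admissible eigenvalue has at most $\varepsilon n$ zero entries.*
2. *At least $(1-\varepsilon)n$ eigenvalues of $A_n$ are simple.*

*Remark 1.* For dense Erdős–Rényi graphs, Tao and Vu [18] proved that all eigenvalues are simple. We do not prove this stronger statement for geometric graphs.

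## 5. Proof Sketch of Theorem 1

Complete proofs are in the appendices. Following [7], we add vertices one at a time. A new vertex $v$ lowers the nullity whenever $F_a(v)\neq0$ for some null vector $a$. We therefore need $\mu\{F_a=0\}$ to be small, and we classify vectors by the size of their support.

Small supports are handled by cap splitting. Across an isolated piece of the $i$-th boundary, $F_a$ jumps by $a_i$, so it cannot vanish on both sides.

**Proposition 4.** *There is $\gamma_0>0$ such that the following holds w.h.p. Suppose that $a\in\mathbb R^n$ has support $S$ with $1\le|S|\le\gamma_0n$, and that $F_a(x_j)=0$ for all $j\le n/5$ outside $S$. Then $d=3$, $S\subseteq\{1,\dots,n-10\}$, and $F_a(x_i)=0$ for every $i\in S$.*

One jump only shows that $F_a$ is nonzero on one of two sides. To make the zero set small, we combine many jumps along a short arc. This works only where the boundaries belonging to the support are plentiful, which we now formalize.

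A *frame* is an orthonormal pair $\omega=(v,w)$. It determines the great circle $v_t=v\cos t+w\sin t$ and the moving frame $\omega_t=(v_t,\dot v_t)$. Draw $x$ and $\omega$ independently and uniformly, conditioned on this circle crossing the boundary of the cap $\{c_x=1\}$. Let $\nu_+$ be the joint law of $x$ and the moving frame at the time of entry. Define $\nu_-$ in the same way for the exit. Both laws are $O(d)$-invariant, so their marginals are uniform. Put
$$P_\pm h(\omega)=\mathsf E_{\nu_\pm}[h(x)\mid\omega].$$

**Definition 2.** A *mesh* assigns to each $d\ge3$ a finite partition $\mathcal U$ of $\mathcal S^{d-1}$ into sets of positive measure, with only one part for all sufficiently large $d$. Given a mesh, $\zeta>0$ and $S\subseteq\{1,\dots,n\}$, define
$$\sigma_S=\sum_{U\in\mathcal U}\frac{|\{i\in S:x_i\in U\}|}{n\,\mu(U)}\mathbf 1_U,\qquad \operatorname{Act}(S)=\{\omega:P_+\sigma_S(\omega)\ge\zeta\}.$$
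Frames in $\operatorname{Act}(S)$ are *active* for $S$.

**Proposition 5.** *For all $\zeta,\varepsilon\in(0,1)$ there is a mesh such that, with probability $1-o(1/n)$, every $a\in\mathbb R^n$ satisfies*
$$\Pr_{\omega=(v,w)}\{\omega\in\operatorname{Act}(\operatorname{supp}a),\ F_a(v)=0\}\le\varepsilon .$$

Here $a$ may depend arbitrarily on the points. The proof shows that $P_\pm$ suppresses high harmonics, which gives enough concentration for a union bound over exponentially many phase vectors.

The operator $P_+$ also has a spectral gap. A support of intermediate size therefore has more active vertices than it has coordinates. Comparing these two counts gives the next result.

**Proposition 6.** *Fix $\gamma\in(0,1/2)$ and let $\lambda_0\in\mathbb R$. With probability $1-o(1/n)$, there is no vector $a$ with $\gamma n\le|\operatorname{supp}a|\le(1-\gamma)n$ such that either $a$ is an eigenvector of $A_n$, or $(A_n-\lambda_0I)a$ has at most two nonzero entries.*

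These three propositions combine as follows.

**Proposition 7.** *Fix $\varepsilon\in(0,1)$ and let $\lambda$ be admissible. W.h.p., the following holds for every $m\in[n/4,n]$. Suppose that $0\ne a\in\mathbb R^m$ and that either*

* *(a) $a$ is an eigenvector of $A_m$ with an admissible eigenvalue, or*
* *(b) $(A_m-\lambda I)a$ has at most two nonzero entries, all with indices above $n-10$.*

*Then $a$ has at most $\varepsilon m$ zero entries, and $\mu\{F_a=0\}\le\varepsilon$.*

Part (a) drives the nullity to zero. Keeping it there is usually done with a quadratic Littlewood–Offord inequality [7]. We instead add two vertices at once and duplicate one of them. The quadratic form then appears in two equations and can be eliminated, leaving a linear equation covered by part (b).

## 6. Conclusions

We have shown that dense spherical random geometric graphs are invertible w.h.p. for all $d\ge3$, and we have identified the only prescribed eigenvalue that survives in this range.

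Several questions remain. Our proof gives no explicit rate of convergence. It does not cover the circle $d=2$, where $P_\pm$ does not smooth, or edge densities that tend to zero. It would also be interesting to decide whether the entire spectrum is simple for $d\ge4$.

## Appendix A. Extra Notations

Write $[n]=\{1,\dots,n\}$, and let $A[S]$ be the principal submatrix of $A_n$ on $S$. The support of a subspace is the union of the supports of its vectors. A generic vector in the subspace has exactly this support.

For a frame $\omega=(v,w)$, let $x_\Pi$ be the projection of $x$ onto $\Pi=\operatorname{span}(v,w)$. The circle crosses the boundary of the cap of $x$ exactly when $|x_\Pi|>|\tau|$, and it then enters and exits once per period. Let $p_0$ be the probability of this event. It contains $\{x\cdot v>\tau\}$ or $\{x\cdot v<\tau\}$, according to the sign of $\tau$. Hence $p_0\ge\rho_*:=\min(\rho,1-\rho)$, and
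$$\mathsf E_{\nu_\pm}|x_\Pi|^2\le \frac{2}{dp_0}\le \frac Cd. \tag{2}$$

Let $\xi$ denote one coordinate of a uniform point on $\mathcal S^{d-2}$. Given a mesh, let $\Lambda$ be conditional expectation with respect to $\mathcal U$.

The set $\operatorname{Act}(S)$ increases with $S$ and is empty for $S=\varnothing$. It always belongs to a deterministic family $\mathcal A$ of at most $(n+1)^{|\mathcal U|}$ sets.

## Appendix B. Some Useful Supporting Results

**Lemma 8.** *Let $J$ be an interval of length less than $2\pi$. Let $e_+(x,\omega)$ and $e_-(x,\omega)$ indicate an entry and an exit at a time in $J$. For bounded $g$ and $h$,*
$$\mathsf E_\omega[g\,e_\pm]=\frac{p_0}{2\pi}\int_JP_\pm^*g_t(x)\,dt,\qquad \int h\,e_\pm\,d\mu=\frac{p_0}{2\pi}\int_JP_\pm h(\omega_t)\,dt, \tag{3}$$
*where $g_t(\omega)=g(\omega_{-t})$. Moreover, under $\nu_\pm$ and given $x$, the other crossing occurs within time $u\le1$ with probability at most $Cu^2$.*

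*Proof.* Given $x$ and that a crossing occurs, the entry time is uniform modulo $2\pi$ and independent of the entry frame. The same holds for the exit. This proves the first identity, and the second is its adjoint.

The two crossings are within time $u$ exactly when $|x_\Pi|\cos(u/2)\le|\tau|$. Without conditioning, $\Pr\{|x_\Pi|^2>y\}=(1-y)^{(d-2)/2}$. The required conditional probability is therefore
$$1-\Big(1-\frac{\tau^2\tan^2(u/2)}{1-\tau^2}\Big)_+^{(d-2)/2}\le Cd\tau^2u^2\le Cu^2.\qquad\square$$

**Lemma 9.** *There is $\kappa\in(0,1)$, depending only on $\rho$, such that $\operatorname{Var}(P_\pm h)\le\kappa\operatorname{Var}(h)$. For every $\delta>0$ there is a mesh such that $\|(I-\Lambda)P_\pm^*\|_{L^2\to L^2}\le\delta$ for all $d\ge3$.*

*Proof.* Under $\nu_\pm$, draw $x,x'$ conditionally independently given $\omega$, and put $t=x\cdot x'$. The law of $(x,x')$ is $O(d)$-invariant. By the Funk–Hecke formula, $P_\pm^*P_\pm$ acts on harmonics of degree $k$ as multiplication by $\kappa_k=\mathsf E\,G_k(t)$, where $G_k$ is the Gegenbauer polynomial with $G_k(1)=1$.

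Laplace's representation [2] states that $G_k(t)=\mathsf E_\xi(t+i\sqrt{1-t^2}\,\xi)^k$. Thus
$$0\le\kappa_k\le\mathsf E\,Y^{k/2},\qquad Y=t^2+(1-t^2)\xi^2 .$$

By invariance, $|x_\Pi|$ and $|x'_\Pi|$ are independent, and their law has no atoms. So $|t|<1$ almost surely. Also $|\xi|<1$ almost surely, because $d\ge3$. For each fixed $d$, we conclude that $\sup_{k\ge1}\kappa_k<1$ and $\kappa_k\to0$. In particular, $P_\pm^*$ is compact.

Given $\omega$, the component of $x$ orthogonal to $\Pi$ is isotropic. Together with (2), this gives $\mathsf E t^2\le C/d$. Hence $\sup_{k\ge1}\kappa_k\le C/\sqrt d$, and the first claim follows.

For large $d$, the same bound proves the second claim with the one-part partition. For each remaining $d$, the operators $\Lambda$ converge strongly to $I$ as the diameters of the parts tend to zero. Compactness makes this convergence uniform after composition with $P_\pm^*$. $\square$

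Put $\psi(\alpha)=(1-\kappa)\alpha(1-\alpha)$.

**Lemma 10.** *For every $\beta>0$ there is $\zeta\in(0,1)$ with the following property. For any mesh, with probability $1-o(1/n)$, every $S\subseteq[n]$ with $|S|=\alpha n$ satisfies*
$$\Pr_\omega\{\omega\in\operatorname{Act}(S)\}\ge\alpha+\psi(\alpha)-\beta .$$

*Proof.* Hoeffding's inequality gives $\sigma_{[n]}\le1+n^{-1/4}$ with the stated probability. Then $P_+\sigma_S$ has mean $\alpha$ and second moment at most $\alpha^2+\kappa\alpha(1-\alpha)+n^{-1/4}$. For $\alpha>\zeta$, Cauchy–Schwarz gives
$$\Pr_\omega\{\omega\in\operatorname{Act}(S)\}\ge\frac{(\alpha-\zeta)^2}{\alpha^2+\kappa\alpha(1-\alpha)+n^{-1/4}} .$$
As $\zeta\to0$ and $n\to\infty$, this converges uniformly on $\alpha\in[\beta/2,1]$ to
$$\frac{\alpha}{1-(1-\kappa)(1-\alpha)}\ge\alpha+\psi(\alpha).$$
For $\alpha<\beta/2$ the claim is trivial. $\square$

## Appendix C. Proof of Proposition 4 (small supports)

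Given $x$, draw an entry frame from $\nu_+$. Let $b_h(x,x')$ be the probability that its circle crosses the boundary of the cap of $x'$ at a time in $[-2h,2h]$. The next lemma is the cap-splitting argument of [12], carried out on a great circle.

**Lemma 11.** *Let $0<h\le c$. Let $a$ have support $S$, and suppose that $k$ indices $i\in S$ satisfy $\sum_{j\in S\setminus\{i\}}b_h(x_i,x_j)\le1/2$. Then $\mu\{F_a+a_0\ne0\}\ge chk$ for every $a_0\in\mathbb R$.*

*Proof.* Take a uniform oriented great circle. Call the entry into cap $i$ *isolated* if no other crossing of a cap indexed by $S$ occurs within time $2h$. By Lemma 8, each of the $k$ indices has an isolated entry with probability at least $p_0(1/2-Ch^2)\ge p_0/4$.

On each of the two arcs of length $h$ adjoining an isolated entry, $F_a+a_0$ is constant. The two values differ by $a_i\neq0$, so at least one is nonzero. Arcs belonging to different isolated entries are disjoint. Taking expectations gives $2\pi\mu\{F_a+a_0\ne0\}\ge hkp_0/4$. $\square$

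Let $\vartheta$ be the angle between $x$ and $x'$. Put $r(x,x')=\sin\vartheta$, except that $r(x,x')=\sin(\vartheta/2)$ when $d=3$ and $\tau\ne0$. For independent uniform points, $\Pr\{r\le u\}\le Cu^2$ when $d=3$, and $\Pr\{r\le u\}\le Cu^3$ when $d\ge4$.

**Lemma 12.** *There is a function $Y=Y(\vartheta)$ with $\Pr\{Y>y\}\le Cy^{-2}$ such that, for $h\le1/4$,*
$$b_h(x,x')\le\min\big\{hY,\ C\sqrt{h/r(x,x')}\big\}.$$

*Proof.* A crossing within time $2h$ implies
$$|x'\cdot v-\tau|\le4h(|\tau|+|x'\cdot w|).$$
Given $x$ and $v$, the component of $w$ orthogonal to both is isotropic. The remaining component has length at most $|x_\Pi|/\sqrt{1-\tau^2}$, and $|x_\Pi|$ is independent of $v$ by invariance. So (2) gives $\mathsf E[(x'\cdot w)^2\mid v]\le C/d$. By Chebyshev's inequality,
$$b_h(x,x')\le\mathsf E\min\{1,Ch^2/D^2\},\qquad D=\sqrt d\,|x'\cdot v-\tau|. \tag{4}$$
Since $v$ is uniform on $\{x\cdot v=\tau\}$, the variable $D$ has the law of
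$$\sqrt{d(1-\tau^2)}\,\sin\vartheta\,|\xi-\xi_0|,\qquad \xi_0=\frac{\tau\tan(\vartheta/2)}{\sqrt{1-\tau^2}} .$$

If $d\ge4$, then $\sqrt d\,\xi$ has density at most $C$. Hence $b_h\le Ch/\sin\vartheta$, which implies both bounds.

If $d=3$, then $\xi$ has the arcsine law. With $\Delta=|1-|\xi_0||$,
$$\Pr\{|\xi-\xi_0|\le u\}\le C\min\{\sqrt u,\ u/\sqrt\Delta\}.$$
Thus (4) gives $b_h\le C\sqrt{h/\sin\vartheta}$, and also $b_h\le hY$ with $Y=C/(\sqrt\Delta\sin\vartheta)$. The function $\Delta$ has at most one zero in $(0,\pi)$. It vanishes linearly there and is bounded below away from it. This proves the tail bound for $Y$.

Finally, if $\tau\ne0$ and $\vartheta\ge\pi-c$, then $D\ge c$, so $b_h\le Ch^2$. This allows $\sin\vartheta$ to be replaced by $r$. $\square$

The following is a standard $\varepsilon$-net estimate.

**Lemma 13.** *W.h.p., every $a$ whose support $S$ has size $s\in[1,n/20]$, and which has $F_a(x_j)=0$ for all $j\le n/5$ outside $S$, satisfies*
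$$\mu\{F_a\ne0\}\le100\,(s/n)\log(n/s). \tag{5}$$

*Proof.* The space of vectors supported in $S$ that satisfy these equations is determined by a set $T$ of at most $s$ of the equations. There are at most $(en/s)^{2s}$ choices of $(S,T)$. Fix one, and condition on the points in $S\cup T$.

If some vector in the resulting space violates (5), fix such a vector. Its function must vanish at $n/11$ or more further independent points. This has probability at most $(n/s)^{-9s}$. The union bound over $S$, $T$ and $s$ is $o(1)$. $\square$

*Proof of Proposition 4.* Let $Y_{ij}$ be the value of $Y$ for $(x_i,x_j)$. W.h.p., two facts hold for every $i$.

* At most two indices $j$ have $Y_{ij}>n^{3/4}$. Indeed, the expected number of violating quadruples is $O(n^4n^{-9/2})$.
* We have $\sum_jY_{ij}^{5/4}\mathbf 1\{Y_{ij}\le n^{3/4}\}\le Cn$. This follows from Chernoff's bound: given $x_i$, the summands are independent, have bounded mean, and are at most $n^{15/16}$.

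By Lemma 12 and Hölder's inequality, every set $S$ of size $s$ and every $i\in S$ then satisfy
$$\sum_{j\in S\setminus\{i\}}b_h(x_i,x_j)\le Chs^{1/5}n^{4/5}+C\sqrt{h/r_i},\qquad r_i=\min_{j\in S\setminus\{i\}}r(x_i,x_j). \tag{6}$$
Here $r_i=\infty$ if $s=1$. Now let $a$ be as in the proposition, with $\gamma_0\le1/20$, so that (5) holds.

**Step 1: most support points have a near partner.** Take $h=C_1\log(n/s)/n$, where $C_1$ is large enough that Lemma 11 with $k\ge s/2$ would contradict (5). Choose $\gamma_0$ so that the first term in (6) is at most $1/4$ for all $s\le\gamma_0n$. The second term is $o(1)$ if $r_i\ge(\log n)^2/n$. Therefore more than half of the indices in $S$ have $r_i<(\log n)^2/n$.

For $d\ge4$, w.h.p. no pair of points is this close, and the proof is complete. For $d=3$, w.h.p. at most $(\log n)^5$ vertices lie in such pairs. Hence $s\le2(\log n)^5$.

**Step 2: the support consists of pairs.** Let $d=3$ and $r_*=(\log n)^8/n$. Call a pair *close* if $r(x_i,x_j)\le r_*$. Apply (5), (6) and Lemma 11 with $h=(\log n)^7/n$ and $k=1$. They show that every $i\in S$ has a close partner in $S$.

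Inner products along the edges of a forest are independent, and for $d=3$ they are uniform on $[-1,1]$. First moment bounds therefore show that w.h.p.:

* close pairs are disjoint and avoid the last ten vertices;
* if $i,j$ belong to different close pairs, then $r(x_i,x_j)\ge n^{-1/2}$ and $|x_i\cdot x_j-\tau|>2r_*$.

The expected numbers of violations are $O(n^3r_*^4+nr_*^2)$ and $O(n^4r_*^4(n^{-1}+r_*))$, respectively. In particular, $S$ is a union of close pairs and $S\subseteq[n-10]$.

**Step 3: each pair cancels.** Choose a representative $i$ from each pair $\{i,i'\}\subseteq S$. Outside the band $\{v:|x_i\cdot v-\tau|\le2r_*\}$, we have $c_{x_{i'}}=c_{x_i}$ or $c_{x_{i'}}=1-c_{x_i}$. The second case arises only for nearly antipodal points when $\tau=0$. Outside all these bands, it follows that $F_a=F_{a^*}+a_0$, where $a^*$ is supported on the representatives and $a_0$ is a constant.

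The bands have total measure $O(sr_*)$. By (5),
$$\mu\{F_{a^*}+a_0\ne0\}=O\big((\log n)^{13}/n\big).$$
If $a^*\ne0$, then (6) and Lemma 11 with $h=n^{-0.9}$ contradict this bound. So $a^*=0$, and then $a_0=0$. Thus $F_a$ vanishes outside the bands.

No point of $S$ lies in the band of another pair, by Step 2. None lies in the band of its own pair, because $1-\tau^2\ge c$. Hence $F_a(x_i)=0$ for all $i\in S$. $\square$

## Appendix D. Proof of Proposition 5 (the Littlewood–Offord inequality)

We combine characteristic functions, as in [10], with a Lindeberg-type replacement.

Put $\eta=\varepsilon^2/5$. Let $s,s'$ be independent and uniform on $[0,1]$. Choose $L\ge1$ so that
$$\mathsf E\exp\big(-\eta^2\rho_*\zeta L|s-s'|/(4\pi)\big)\le\eta. \tag{7}$$
Let $\theta=L(s-s')/n$, and let $I=(\omega,\theta)$ with $\omega$ an independent uniform frame. Define
$$z_I(x)=c_x(v_\theta)-c_x(v).$$
Let $J$ be the interval between $0$ and $\theta$. In the notation of Lemma 8, $z_I=\operatorname{sgn}(\theta)(e_+-e_-)$. That lemma gives, for every $x$,
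$$\Pr_I\{z_I(x)\ne0\}\le L/n,\qquad \mathsf E_I[e_+e_-]\le C(L/n)^3. \tag{8}$$

In this appendix, $O(\cdot)$ may depend on $L$ and on the mesh. Let $U_i$ be the part containing $x_i$. For phases $\varphi\in\mathbb R^n$, put
$$\chi_i(I)=e^{\mathrm i\varphi_iz_I(x_i)},\qquad \bar\chi_i(I)=\mathsf E\big[e^{\mathrm i\varphi_iz_I(x)}\mid x\in U_i\big],\qquad p_i(I)=\mu\{z_I\ne0\mid U_i\}.$$
By (3), $p_i(I)=O(1/n)$ uniformly in $I$.

**Lemma 14.** *There is a mesh such that, with probability at least $1-e^{-n}$ for large $n$,*
$$\Big|\mathsf E_I\Big[g(\omega)\Big(\prod_i\chi_i-\prod_i\bar\chi_i\Big)\Big]\Big|\le\eta$$
*for all $\varphi\in\mathbb R^n$ and all indicators $g$ of sets in $\mathcal A$.*

*Proof.* By (8), changing every phase by at most $\eta/(4L)$ changes the expression by at most $\eta/2$. It therefore suffices to prove the bound $\eta/2$ on a grid of $Q^n$ phase vectors, where $Q=\lceil8\pi L/\eta\rceil$. Note that $Q$ does not depend on the mesh.

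Telescoping writes the expectation as
$$\sum_{k=1}^n\mathsf E_I\Big[g\prod_{i<k}\chi_i\cdot(\chi_k-\bar\chi_k)\prod_{i>k}\bar\chi_i\Big].$$
Divide $[n]$ into consecutive blocks of length $\lceil\sqrt n\rceil$, the last possibly shorter. In the $k$-th term, replace the last product by the product $G_k$ over the blocks after the one containing $k$. We have $|\bar\chi_i-1|=O(1/n)$ and $\sum_k\mathsf E_I|\chi_k-\bar\chi_k|\le4L$, so the total error is $O(n^{-1/2})$.

The sequence $(G_k)$ is determined by how often each pair $(\varphi_i,U_i)$ occurs in each block. It therefore belongs to a deterministic family of $e^{O(\sqrt n\log n)}$ sequences of functions bounded by one.

Fix a grid vector $\varphi$, an indicator $g$, and a sequence from this family. Then $f_k=gG_k\prod_{i<k}\chi_i$ depends only on $x_1,\dots,x_{k-1}$, and $|f_k|\le1$. Define
$$h_k(x)=\frac nL\,\mathsf E_I\big[f_k\,(e^{\mathrm i\varphi_kz_I(x)}-1)\big].$$
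We have $|h_k|\le2$, and the $k$-th term equals $(L/n)(h_k-\Lambda h_k)(x_k)$.

Unless $e_+e_-=1$,
$$e^{\mathrm i\varphi_kz_I}-1=(e^{\mathrm i\varphi_k\operatorname{sgn}\theta}-1)e_++(e^{-\mathrm i\varphi_k\operatorname{sgn}\theta}-1)e_- .$$
So (3) and (8) give $h_k=P_+^*g_++P_-^*g_-+O(n^{-2})$, with $|g_\pm|\le1$. For the mesh of Lemma 9 with parameter $\delta$, it follows that $\|h_k-\Lambda h_k\|_2\le3\delta$ for large $n$.

Put $\eta'=\eta/(20L)$. Call $k$ *bad* if $|(h_k-\Lambda h_k)(x_k)|>\eta'$. Given the preceding points, this has probability at most $(3\delta/\eta')^2$. Hence the probability of at least $\eta'n$ bad indices is at most
$$2^n(3\delta/\eta')^{2\eta'n}.$$
Choose $\delta$ so that this is at most $Q^{-n}e^{-2n}$. With fewer than $\eta'n$ bad indices, the sum has modulus at most $5L\eta'=\eta/4$. A union bound over the $Q^ne^{o(n)}$ choices finishes the proof. $\square$

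*Proof of Proposition 5.* Assume the conclusion of Lemma 14. Let $a$ have support $S$, let $g$ be the indicator of $\operatorname{Act}(S)$, and let $Z$ be the set of active frames with $F_a(v)=0$.

**Step 1: compare two nearby points.** By Cauchy–Schwarz and invariance of the uniform frame,
$$\Pr(Z)^2\le\mathsf E_\omega\big(\mathsf E_s\mathbf 1_Z(\omega_{Ls/n})\big)^2=\Pr\{\omega,\omega_\theta\in Z\}\le\mathsf E_I\Big[g\,\mathbf 1\Big\{\sum_ia_iz_I(x_i)=0\Big\}\Big].$$

**Step 2: pass to characteristic functions.** Let $u$ be a centered Gaussian variable, so that $\mathbf 1\{y=0\}\le\mathsf E_ue^{\mathrm iuy}$. We have
$$|\bar\chi_i|\le\exp\big(-(1-\cos\varphi_i)p_i+O(n^{-2})\big).$$
Lemma 14 with $\varphi=ua$ therefore yields
$$\Pr(Z)^2\le\eta+\mathsf E_I\Big[g\,\mathsf E_u\exp\Big(-\sum_{i\in S}(1-\cos ua_i)p_i\Big)\Big]+o(1).$$

As the variance of $u$ grows, each $ua_i$ with $i\in S$ becomes uniform modulo $2\pi$. Choose the variance so that $\Pr\{1-\cos ua_i<\eta^2\}\le\eta$ for all $i\in S$. Put $R(I)=\sum_{i\in S}p_i(I)$. By Markov's inequality, the sum in the exponent is at least $\eta^2R/2$ except with probability $2\eta$. Thus
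$$\Pr(Z)^2\le3\eta+\mathsf E_I\big[g\,e^{-\eta^2R/2}\big]+o(1). \tag{9}$$

**Step 3: use activity.** By the definition of $\sigma_S$ and by (3),
$$R=n\int\sigma_S\mathbf 1\{z_I\ne0\}\,d\mu\ \ge\ \frac{np_0}{2\pi}\int_JP_+\sigma_S(\omega_t)\,dt-n\int\sigma_Se_+e_-\,d\mu .$$
The last term has mean $O(n^{-2})$, by (8).

Replacing $\omega_t$ by $\omega$ in the first term costs $o(1)$ in mean, uniformly in $S$ and $d$. Indeed, $\sigma_S$ is constant for all but finitely many $d$. For the other $d$, it is a bounded combination of finitely many fixed indicators, and the flow $\omega\mapsto\omega_t$ acts continuously on $L^1$.

On active frames, then, $R\ge\rho_*\zeta L|s-s'|/(2\pi)$ up to an error of mean $o(1)$. Now (7) and (9) give $\Pr(Z)^2\le4\eta+o(1)\le\varepsilon^2$. $\square$

## Appendix E. Proof of Proposition 6 (intermediate supports)

Attach an independent uniform unit tangent vector $w_j$ to each $x_j$. Then the frames $\omega^j=(x_j,w_j)$ are independent and uniform. Say that $j$ is active for $S$ if $\omega^j\in\operatorname{Act}(S)$. Define
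$$W_\lambda(S,R)=\{a:\operatorname{supp}a\subseteq S,\ ((A_n-\lambda I)a)_j=0\text{ for all }j\in R\}.$$

**Lemma 15.** *Fix $\zeta,\delta\in(0,1)$, and let $\mathcal L$ be a deterministic set of at most $2^n$ reals. There is a mesh, depending only on $\rho,\zeta,\delta$, such that the following holds with probability $1-o(1/n)$. Whenever $T\cap(S\cup R)=\varnothing$ and $\lambda\in\mathcal L\cup\operatorname{spec}A[S]$,*
$$\dim W_\lambda(S,R)-\dim W_\lambda(S,R\cup T)\ge\big|\{j\in T: j\text{ is active for }\operatorname{supp}W_\lambda(S,R\cup T)\}\big|-\delta n .$$

*Proof.* Choose $\varepsilon$ with $64\varepsilon^\delta\le e^{-1}$, and take the mesh of Proposition 5. Fix $S,R,T$ and condition on the points in $S\cup R$. Then fix one of the at most $2^n+n$ values of $\lambda$.

Whether the inequality of Proposition 5 holds for all vectors supported in $S$ is determined by the conditioned points. We may assume that it does, since the failures for all $S$ lie in one event of probability $o(1/n)$.

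Reveal the frames $\omega^j$, $j\in T$, in order, imposing one equation each time. Before revealing $j$, choose a vector $a$ whose support equals that of the current solution space. Call $j$ *wasted* if it is active for $\operatorname{supp}a$ and $F_a(x_j)=0$. This has conditional probability at most $\varepsilon$. So at least $\delta n$ indices are wasted with probability at most $2^n\varepsilon^{\delta n}$.

An index that is active for the final support is active for every earlier support. If it is not wasted, then by (1) it lowers the dimension, since $j\notin S$. The total failure probability over all choices is at most $8^n(2^n+n)2^n\varepsilon^{\delta n}\le e^{-n}$. $\square$

*Proof of Proposition 6.* Set
$$b=\psi(\gamma)/2,\qquad \beta=\psi(b/2)/10,\qquad N=\lceil2/\beta^2\rceil,\qquad\delta=\beta/N .$$
Note that $b\le\gamma/2$ and $\beta\le b/20$. Split $[n]$ into fixed blocks $B_1,\dots,B_N$ of nearly equal size, each of size at most $\beta^2n$.

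Let $\mathcal L$ consist of $\lambda_0$ and all algebraic integers of degree at most $2/b$ whose conjugates lie in $[-n,n]$. This set has polynomial size in $n$.

Choose $\zeta$ from Lemma 10 for the parameter $\beta/2$, and then the mesh from Lemma 15. Apply Hoeffding's inequality to every block and every set in $\mathcal A$. With probability $1-o(1/n)$, the conclusion of Lemma 15 holds, and every $S$ of size $\alpha n$ satisfies
$$|\{j\in B_k:j\text{ is active for }S\}|\ge(\alpha+\psi(\alpha)-\beta)|B_k|\quad\text{for all }k. \tag{10}$$

Suppose that a forbidden vector $a$ exists, with support $S$. Let $\lambda$ be its eigenvalue or $\lambda_0$, as appropriate. Let $E$ be the support of $(A_n-\lambda I)a$, so that $|E|\le2$. We write $W$ for $W_\lambda$.

**Step 1: enlarge $a$ to a large subspace.** By (10), at least $(2b-\beta)n$ indices outside $S$ are active for $S$. Choose a set $T$ of $\lceil bn\rceil$ of them, avoiding $E$. Put $R=[n]\setminus(T\cup E)$.

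The space $W(S,R\cup T)$ contains $a$, so its support is $S$. Also $\lambda\in\{\lambda_0\}\cup\operatorname{spec}A[S]$. Lemma 15 gives
$$\dim W(S,R)\ge|T|-\beta n .$$
In the eigenvector case, $S\subseteq R$, so $\lambda$ has multiplicity at least $bn/2$ in the integer matrix $A[S]$. Each conjugate of $\lambda$ has the same multiplicity, so its degree is at most $2/b$. Thus $\lambda\in\mathcal L$ in both cases.

**Step 2: make the support stable.** Start with $S'=S$. If some $k$ satisfies
$$|\operatorname{supp}W(S'\setminus B_k,R)|<|S'|-\beta n,$$
replace $S'$ by this support, and repeat. There are at most $1/\beta$ replacements. Each lowers $\dim W(S',R)$ by at most $\beta^2n$. At the end,
$$\dim W(S',R)\ge|T|-2\beta n. \tag{11}$$

Let $S_k=\operatorname{supp}W(S'\setminus B_k,R)$. Then $|S_k|\ge|S'|-\beta n\ge bn/2$ and $|S_k|\le(1-\gamma)n$. Hence $\psi(|S_k|/n)\ge10\beta$.

**Step 3: count independent equations.** Put $R_k=R\cap(B_1\cup\dots\cup B_k)$. The rank of a linear map is at least its rank on a subspace. Therefore
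$$\dim W(S',R_{k-1})-\dim W(S',R_k)\ \ge\ \dim W(S'\setminus B_k,R_{k-1})-\dim W(S'\setminus B_k,R_k).$$
The set $R\cap B_k$ is disjoint from $S'\setminus B_k$ and from $R_{k-1}$. The support of the last space contains $S_k$. By Lemma 15 and (10), the right side is at least
$$(|S'|/n+8\beta)|B_k|-|B_k\setminus R|-\delta n .$$
Summing over $k$ gives
$$|S'|-\dim W(S',R)\ge|S'|+7\beta n-|T|-2 .$$
This contradicts (11) for large $n$. $\square$

## Appendix F. Proofs of Proposition 7 and Theorem 1

*Proof of Proposition 7.* Let $\gamma=\min(\gamma_0,\varepsilon/4)$. Suppose first that the support $S$ of $a$ has size at most $\gamma m$. By (1), Proposition 4 applies to $a$ padded with zeros. Any $i\in S$ then has $i\le n-10$ and $F_a(x_i)=0$. The $i$-th equation reads $(\lambda'+1)a_i=0$, where $\lambda'$ is the eigenvalue in case (a) and $\lambda'=\lambda$ in case (b). Since $d=3$, this contradicts admissibility.

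Proposition 6, with a union bound over $m$, now gives $|S|>(1-\gamma)m$. For each $m$, apply Lemma 10 with $\beta=\varepsilon/4$ and Proposition 5 with $\varepsilon/2$. The inactive frames have probability at most $\gamma+\varepsilon/4\le\varepsilon/2$. Hence $\mu\{F_a=0\}\le\varepsilon$. $\square$

*Proof of Theorem 1.* Put $M_m=A_m-\lambda I$, let $N_m=\dim\ker M_m$, and let $m_0=\lceil n/4\rceil$. Fix $\varepsilon\le1/16$. Let $\mathcal G_m$ be the event that the conclusion of Proposition 7 holds at all sizes from $m_0$ to $m$. It depends only on $x_1,\dots,x_m$, and $\Pr(\mathcal G_n)=1-o(1)$.

**Step 1: the nullity reaches zero.** This is the potential argument of [7]. By interlacing, $N_{m+1}\le N_m+1$.

Suppose that $M_ma=0$ and $F_a(x_{m+1})\ne0$. Let $z$ be the new column, so that $a\cdot z\neq0$. A null vector $(u,y)$ of $M_{m+1}$ satisfies $M_mu+yz=0$. Multiplying by $a$ gives $y=0$, and then $u\in\ker M_m\cap z^\perp$. Thus $N_{m+1}=N_m-1$.

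Let $B=\varepsilon^{-1/2}\ge4$ and $Z_m=B^{N_m}\mathbf 1_{\mathcal G_m}$. Treating $N_m>0$ and $N_m=0$ separately, we obtain
$$\mathsf EZ_{m+1}\le(B^{-1}+\varepsilon B)\,\mathsf EZ_m+B=(2/B)\,\mathsf EZ_m+B .$$
Since $Z_{m_0}\le B^{m_0}$ and $2/B\le B^{-1/2}$, iteration gives $\mathsf EZ_{n-3}\le2B+o(1)$. Hence $\Pr\{N_{n-3}\ge2\}\le2\sqrt\varepsilon+o(1)$.

On $\mathcal G_{n-3}\cap\{N_{n-3}=1\}$, the next nullity is zero with conditional probability at least $1-\varepsilon$. As $\varepsilon$ is arbitrary, w.h.p. $N_{n-3}=0$ or $N_{n-2}=0$.

For $m\in\{n-3,n-2\}$ with $M_m$ invertible, write $z(y)=(c_{x_i}(y))_{i\le m}$ and
$$q(y)=-\lambda-z(y)^TM_m^{-1}z(y),\qquad \ell(y,v)=c_y(v)-z(y)^TM_m^{-1}z(v).$$
After further vertices are added, the Schur complement of $M_m$ has diagonal entries $q$ and off-diagonal entries $\ell$.

**Step 2: adding two vertices preserves invertibility.** Take $m=n-2$, $y_1=x_{n-1}$ and $y_2=x_n$. Let $v$ be another independent uniform point. Let $\mathcal E_i$ be the event that $M_m$ is invertible and
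$$q(y_i)\,q(v)=\ell(y_i,v)^2 .$$
Then $\Pr(\mathcal E_i)=\Pr\{N_{n-2}=0,\ N_n>0\}$. Given $v$ and the first $m$ points, the two events are independent and equally likely. So $\Pr(\mathcal E_1)^2\le\Pr(\mathcal E_1\cap\mathcal E_2)$, as in the decoupling step of [7].

On the intersection we can eliminate $q(v)$. If $q(y_1)=0$, then $\ell(y_1,v)=0$. Otherwise,
$$\ell(y_2,v)=\pm|q(y_2)/q(y_1)|^{1/2}\,\ell(y_1,v).$$
So $v$ solves one of at most two equations $\alpha_1\ell(y_1,v)+\alpha_2\ell(y_2,v)=0$, where $(\alpha_1,\alpha_2)\ne0$ depends only on $x_1,\dots,x_n$. The left side equals $F_a(v)$ for
$$a=\big(-M_m^{-1}(\alpha_1z(y_1)+\alpha_2z(y_2)),\ \alpha_1,\ \alpha_2\big).$$
The first $n-2$ entries of $M_na$ vanish. Proposition 7(b) gives $\Pr(\mathcal E_1\cap\mathcal E_2)\le2\varepsilon+o(1)$. Therefore $\Pr\{N_{n-2}=0,\ N_n>0\}=o(1)$.

**Step 3: adding three vertices preserves invertibility.** Take $m=n-3$, suppose that $M_m$ is invertible, and let $y_1,y_2,y_3$ be the last three points in order.

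If some $q(y_i)\ne0$, then adjoining $y_i$ alone gives an invertible matrix of size $n-2$. By Step 2 and exchangeability, this case contributes $o(1)$ to the probability that $M_n$ is singular.

If all three values $q(y_i)$ vanish, the Schur complement has determinant
$$2\,\ell(y_1,y_2)\,\ell(y_1,y_3)\,\ell(y_2,y_3).$$
Now $\ell(y_1,\cdot)=F_a$ for $a=(-M_m^{-1}z(y_1),1)$, which satisfies Proposition 7(b) at size $n-2$. By exchangeability, each factor vanishes with probability $o(1)$. Hence $\Pr\{N_{n-3}=0,\ N_n>0\}=o(1)$.

The three steps together give $\Pr\{N_n>0\}=o(1)$. $\square$

## Appendix G. Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* Let $X'$ count the pairs of points at angle at most $1/n$. Its summands are pairwise independent, and $\mathsf EX'$ lies between two positive constants. Thus $\mathsf EX'^2\le C$.

Let $X\le X'$ count those pairs for which no third vertex is adjacent to exactly one member. The two caps of such a nearby pair have symmetric difference of measure at most $C/n$. Hence
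$$\mathsf EX\ge(1-C/n)^{n-2}\,\mathsf EX'\ge c .$$
The second moment inequality gives $\Pr\{X>0\}\ge c$. For large $n$, a counted pair $\{i,j\}$ is adjacent, and the difference of the $i$-th and $j$-th basis vectors is an eigenvector with eigenvalue $-1$. $\square$

*Proof of Theorem 3.* The first claim is contained in Proposition 7. For the second, use the events $\mathcal G_m$ of Appendix F with a parameter $\varepsilon'\le1/16$. Let $\Psi_m$ be the sum of $4^k-4$ over the distinct admissible eigenvalues of $A_m$, where $k$ denotes the multiplicity.

On $\mathcal G_m$, adding a vertex lowers each of these multiplicities with probability at least $1-\varepsilon'$. No multiplicity grows by more than one, and new eigenvalues are simple. An eigenvalue of multiplicity $k$ therefore contributes to $\Psi_{m+1}$, in expectation, at most
$$(4^{k-1}-4)_++\varepsilon'4^{k+1}\le\tfrac12(4^k-4)+16\varepsilon' .$$
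Consequently,
$$\mathsf E[\Psi_{m+1}\mathbf 1_{\mathcal G_{m+1}}]\le\tfrac12\mathsf E[\Psi_m\mathbf 1_{\mathcal G_m}]+16\varepsilon'n .$$
Since $\Psi_{m_0}\le4^{m_0}$, iteration gives $\mathsf E[\Psi_n\mathbf 1_{\mathcal G_n}]\le32\varepsilon'n+o(1)$. The repeated admissible eigenvalues have total multiplicity at most $\Psi_n$. As $\varepsilon'$ is arbitrary, this total is at most $\varepsilon n/2$ w.h.p.

It remains to treat the eigenvalue $-1$ when $d=3$. We may assume $\varepsilon<1$, and we put $\gamma=\varepsilon/5$. Suppose that its eigenspace has dimension at least $2\gamma n+1$. The vectors in it that vanish on the first $\lceil\gamma n\rceil$ coordinates form a space of dimension at least $\gamma n$. A generic such vector has support of size between $\gamma n$ and $(1-\gamma)n$, which Proposition 6 excludes w.h.p. So this multiplicity is also at most $\varepsilon n/2$ w.h.p. $\square$
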